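# Learning Generic Latent Autoregressive Networks from Start-Up Covariances

Claude

*Autonomous unpublished manuscript*

**We study the recovery of latent directed information graphs when the processes follow a linear autoregression with uncorrelated noises, started from a fixed state. Suppose that the order is at least two, that upper bounds on the order and the number of processes are known, and that every hidden process has a directed path to an observed one. We prove that, for almost all coefficients and noise variances, the network is the unique minimal fit to the covariances of a finite initial stretch of the observations, up to relabeling and rescaling its hidden processes. The graph is otherwise arbitrary, the noise may be gaussian, and a single observed process is allowed. This holds when the variances vary freely in time, and also when they change only once, after the initial values. In both cases, linear algebra of polynomial size recovers the network, and the result fails at order one. When the variances never change, a generic network is determined up to a rotation of its hidden processes. At order two or more, sparsity then selects the true network if no two hidden processes are parents of each other.**

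## 1 Introduction

A directed information graph has one node for each random process in a system and one arrow for each direct causal influence (Quinn, Kiyavash, & Coleman, 2015). When some processes are hidden, the learning task is to count them and to find all arrows, including those between hidden nodes.

Etesami, Kiyavash, and Coleman (2016) treated this task for polytrees in which every hidden node has at least two children. Their data are repeated runs of a system from its first time step. They record when dependence first appears between two observed processes and reconstruct the polytree from these delays. This raises a natural question: how much of a hidden network is visible in the way it starts?

The main result of this article is that a generic linear network of order at least two reveals everything upstream of the observed processes. The only condition on the graph is that each hidden node has a directed path to an observed node. This is necessary, since other hidden nodes do not affect the data. Feedback, dense graphs, long hidden chains, and hidden nodes with one child are all allowed.

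We consider three regimes for the unknown noise variances. In each, uniqueness is among minimal networks of that regime, within known bounds on size and order.

| Noise variances | Order | Condition on the hidden subgraph | Generically determined |
|---|---|---|---|
| Free at every time | $p\ge2$ | None | Graph and coefficients |
| Constant after the initial values | $p\ge2$ | None | Graph and coefficients |
| Constant | $p\ge2$ | No 2-cycles | Graph and coefficients, as the sparsest fit |
| Constant | $p=1$ | Acyclic | Graph, as the sparsest fit with acyclic hidden subgraph |

Unlike Etesami et al. (2016), we assume linear dynamics, and each process uses its own past. Only second moments are needed, so the results cover gaussian systems. For these systems, the corresponding statement about the stationary law is false (proposition 1).

Section 2 reviews earlier work. Sections 3 and 4 introduce the model and minimal networks. Section 5 gives the main theorem and the recovery algorithm. Section 6 treats constant variances, section 7 treats finite samples, and section 8 concludes.

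## 2 Related Work

The closest results on hidden topology restrict the graph. Sepehr and Materassi (2019) learn polytrees under degree conditions on the hidden nodes. Salehkaleybar, Etesami, Kiyavash, and Zhang (2018) study autoregressions with an acyclic hidden part. Under conditions on the parameters, they find the lengths of hidden paths between observed nodes. They use these lengths to reconstruct certain hidden trees, or to list the minimal networks when each pair has at most one hidden path of each length.

Other methods mainly target the effects among observed nodes. They use sparsity and low rank (Jalali & Sanghavi, 2012), or nongaussian noise or restrictions on feedback (Geiger, Zhang, Gong, Janzing, & Schölkopf, 2015). Garcez Vicente and Salehkaleybar (2026) identify individual effects from a stationary covariance, given the graph and suitable instruments.

In systems theory, Hayden, Yuan, and Gonçalves (2017) describe the ambiguity left by stationary spectra. Hendrickx, Gevers, and Bazanella (2019) allow unmeasured nodes but require a known graph and known inputs. Haehne, Casadiego, Peinke, and Timme (2019) count hidden units from the rank of a matrix of transients.

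Using changing variances to separate sources is a classical idea (Parra & Spence, 2000; Pham & Cardoso, 2001; Rigobon, 2003). Wang, Wang, Li, Gong, and Zhang (2026) apply it to latent diffusions. Such results typically assume that the observations determine the sources, or bound the number of sources in terms of the number of sensors (De Lathauwer & Castaing, 2008). Here there may be one sensor and any number of interacting sources. We know of no earlier result that recovers an arbitrary hidden graph from second moments in this situation.

Several of our tools are borrowed:

- Differencing a covariance along its diagonals is the displacement operation of Kailath, Kung, and Morf (1979).
- Eliminating unknown inputs with polynomial annihilators follows blind channel identification (Moulines, Duhamel, Cardoso, & Mayrargue, 1995). In our case, the inputs are the variances.
- The shift arguments are related to realization theory (Kailath, 1980) and ESPRIT (Roy & Kailath, 1989). Testing a generic rank on a spanning subgraph follows Lin (1974).
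- Section 6 uses the sparsest-ordering principle of Raskutti and Uhler (2018). Its conditions on 2-cycles and reversible arrows have counterparts for fully observed Lyapunov models (Dettling, Homs, Améndola, Drton, & Hansen, 2023; Améndola, Boege, Hollering, & Misra, 2025).

## 3 Preliminary

**3.1 Autoregressive Networks.** A *network* of $n$ scalar processes and order $p$ is a system

$$Z_t=\sum_{l=1}^pA_lZ_{t-l}+W_t\quad(t\ge0),\qquad Z_t=0\quad(t<0).\tag{3.1}$$

The noises $W_{v,t}$ are uncorrelated across nodes and times, with variances $q_{v,t}>0$. Stability is not required. Any deterministic prehistory or input would give the same covariances.

The first $m\ge1$ processes are observed. Thus $X_t=CZ_t$ with $C=[I_m\ 0]$, and the data are

$$K(s,t)=\operatorname{Cov}(X_s,X_t),\qquad 0\le s,t<T.$$

For $u\ne v$, the graph has an arrow $u\to v$ if $(A_l)_{vu}\ne0$ for some $l$. With independent gaussian noises, the system is strictly causal and has a positive density. For $T>p$, this graph is then its directed information graph.

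**Definition 1.** *In regime I, the variances are unrestricted. In regime II, $q_{v,t}=q_{v,1}$ for all $t\ge1$. In regime III, $q_{v,t}=q_{v,0}$ for all $t$.*

Regime II describes a time-invariant system whose uncorrelated initial values have their own variances.

Call a directed graph $G$ *accessible* if every hidden node has a directed path to an observed node. Let $\mathcal L_G$ be the space of matrices supported on the diagonal and on the entries corresponding to arrows of $G$. "Almost all" refers to Lebesgue measure on $A=(A_1,\dots,A_p)\in\mathcal L_G^p$ and on the free variances before time $T$.

All networks obey known bounds $n\le\bar n$ and $p\le\bar p$. Put

$$\nu=\bar n\bar p,\qquad L=4\nu,\qquad D=(\bar n+1)\nu^2.$$

**3.2 Responses and Delays.** We identify a sequence $(f_s)_{s\ge0}$ with the series $\sum_sf_sz^s$. Multiplication by $z$ is the right shift, and $S$ denotes the left shift. The first $L$ terms of an $\mathbb R^m$-valued sequence $f$ form a vector $[f]\in\mathbb R^{mL}$. Define

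$$\Phi(z)=C\Big(I-\sum_lA_lz^l\Big)^{-1}=\sum_s\Phi_sz^s.$$

Its column $\Phi^v$ is the *response* of the observed processes to the noise at $v$. With $\Phi_s=0$ for $s<0$, we have

$$K(s,t)=\sum_v\sum_{r\ge0}q_{v,r}\,\Phi^v_{s-r}(\Phi^v_{t-r})^\top,\tag{3.2}$$

$$\Phi-C=\sum_{l=1}^pz^l\Phi A_l.\tag{3.3}$$

If $\Phi^v\ne0$, write $\Phi^v=z^{d_v}\phi^v$ with $\phi^v_0\ne0$. We call $d_v$ the *delay* of $v$ and $\phi^v$ its *shape*.

**Example 1.** Consider $3\to2\to1$ with only node 1 observed. Put $a_{vu}(z)=\sum_l(A_l)_{vu}z^l$ and $f_v=1-a_{vv}$. The responses are

$$\frac1{f_1},\qquad\frac{a_{12}}{f_1f_2},\qquad\frac{a_{12}a_{23}}{f_1f_2f_3},$$

with generic delays $0,1,2$. No pair of observed nodes is available for comparison, yet theorem 1 recovers the chain when $p\ge2$.

## 4 Minimal Latent Network

**Definition 2.** *Fix a regime and a horizon $T$. A fit is a network in that regime that obeys the bounds and has the given covariances. A fit is minimal if it has the fewest processes among all fits, and the least order among fits with that many processes.*

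A *monomial matrix* is a permutation matrix times an invertible diagonal matrix. Two networks are *isomorphic* if $A'_l=M^{-1}A_lM$ for all $l$, where $M$ is monomial and $CM=C$. Their coefficients then agree after relabeling and rescaling hidden processes, and $\Phi'=\Phi M$.

We use the following explicit nondegeneracy conditions.

**Assumption 1.** *The matrix $A_p$ is invertible, and the $np$ sequences $z^l\Phi^v$, $0\le l<p$, are linearly independent.*

**Assumption 2 (regime I).**

a. *The $2n$ sequences $\phi^v,S\phi^v$ are linearly independent.*

b. *For some $c\in\mathbb R^m$, all $c^\top\phi^v_0$ are nonzero and the numbers $\alpha_v=c^\top\phi^v_1/c^\top\phi^v_0$ are distinct.*

c. *Let $q_v(\zeta)=\sum_tq_{v,t}\zeta^t$. If polynomials $h_v$ of degree less than $D$ satisfy $\sum_vh_vq_v\equiv0\pmod{\zeta^{\bar nD}}$, then all $h_v$ vanish.*

If part b holds for one $c$, it holds for almost every $c$.

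**Assumption 3 (regime II).** *Put $\Sigma=\operatorname{diag}(q_{v,0})$ and $\Delta=\operatorname{diag}(q_{v,1}-q_{v,0})$. The diagonal entries of $\Delta\Sigma^{-1}$ are distinct and nonzero. If $p=2$, the matrix $B=\Sigma\Delta^{-1}A_2$ also satisfies $\bigcap_{i=0}^{n-1}\ker(CB^i)=\{0\}$.*

**4.1 Some Properties of the Responses.** These assumptions place no further restriction on the graph.

**Lemma 1.** *Let $G$ be accessible. For every $p\ge1$, assumption 1 holds for almost all coefficients. For $p\ge2$, assumptions 2 and 3 hold for almost all parameters in their respective regimes.*

**Proof.** See appendix A.

**Lemma 2.** *Consider the span of the sequences $S^j\Phi^v$ with $j\ge0$, the sequences $z^l\Phi^v$ with $0\le l\le\bar p$, and the sequences supported at time zero. An element of this span vanishes if its first $2\nu$ terms do. A sum of such elements from two networks vanishes if its first $L$ terms do.*

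**Lemma 3.** *Suppose a network satisfies assumption 1. Let a second network have $n$ processes, order $p'\le p$, and responses $\Phi'=\Phi M$ for an invertible matrix $M$. Then $CM=C$, $p'=p$, and $A'_l=M^{-1}A_lM$ for all $l$.*

**Proof of Lemmas 2 and 3.** See appendix B.

It therefore suffices to recover the individual responses, up to scale and ordering.

## 5 Recovery of Latent Networks

**Theorem 1.** *Let $G$ be any accessible directed graph on $n\le\bar n$ nodes, and let $2\le p\le\bar p$. Consider regime I with $T\ge\bar nD+L$, or regime II with $T\ge L$. For almost all coefficients and variances, the following hold.*

1. *The network is a minimal fit to its covariances.*
2. *Every minimal fit is isomorphic to it.*
3. *Algorithm 3 recovers $n$, $p$, and the coefficients up to isomorphism, and hence $G$ up to the labels of hidden nodes.*

*More precisely, these conclusions hold under assumptions 1 and 2 in regime I, and under assumptions 1 and 3 in regime II.*

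**Proof.** See appendixes C and D. The generic statement then follows from lemma 1.

The competing fits need not be generic, sparse, or stable.

**5.1 Structure Recovery Algorithm.** In regime I, fix $c$ as in assumption 2b; a random gaussian vector works almost surely. Let $Y_t\in\mathbb R^{mL}$ have blocks $K(t+u,t)c$ for $0\le u<L$. Equation 3.2 gives

$$Y(\zeta):=\sum_tY_t\zeta^t=\sum_v\tilde q_v(\zeta)g_v(\zeta),\tag{5.1}$$

where

$$\tilde q_v=(c^\top\phi^v_0)\,\zeta^{d_v}q_v,\qquad g_v=\sum_{j\ge0}\zeta^j\,\frac{c^\top\phi^v_j}{c^\top\phi^v_0}\,[S^j\phi^v].$$

In particular,

$$g_v=[\phi^v]+\zeta\alpha_v[S\phi^v]+O(\zeta^2).\tag{5.2}$$

Thus the lagged covariances are the output of a linear system whose inputs are the unknown variances. Eliminating these inputs leaves the span of the $g_v$. Its first-order behavior at $\zeta=0$ separates the shapes. The time at which each shape first enters the data then gives its delay.

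**Algorithm 1: Responses in Regime I.**

1. Find the space $\mathcal R$ of polynomial row vectors $r(\zeta)$ of degree at most $\bar n\nu^2$ with $rY\equiv0\pmod{\zeta^{\bar nD}}$.
2. Find $\mathcal J=\{(x,y):r(\zeta)(x+\zeta y)\equiv0\pmod{\zeta^2}\text{ for all }r\in\mathcal R\}$. Let $\mathcal V$ be its projection on $x$.
3. Find the linear map $\Lambda:\mathcal V\to\mathcal V$ such that, for every $(x,y)\in\mathcal J$, the sequence $y-S\Lambda x$ agrees with an element of $\mathcal V$ on its first $L-1$ terms.
4. Take the eigenvectors of $\Lambda$ as the vectors $[\phi^v]$.
5. Solve the first $2\nu$ block rows of equation 5.1 modulo $\zeta^\nu$ for the $\tilde q_v$. Let $d_v$ be the order of vanishing of $\tilde q_v$.
6. Return the vectors $[z^{d_v}\phi^v]$.

In regime II, let $\Gamma$ have blocks $K(s,t)-K(s-1,t-1)$ for $0\le s,t<L$, where $K$ vanishes at negative times. Equation 3.2 gives

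$$\Gamma=[\Phi]\Sigma[\Phi]^\top+[z\Phi]\Delta[z\Phi]^\top.\tag{5.3}$$

Let $\mathcal U$ be the range of $\Gamma$. Equip it with the nondegenerate form $\langle f,g\rangle=f^\top\Gamma^+g$, where $\Gamma^+$ is the pseudoinverse. For a subspace $\mathcal W\subseteq\mathcal U$, define

$$\mathcal W^\sharp=\{f\in\mathcal U:zf\in\mathcal U\text{ and }\langle zf,g\rangle=0\text{ for all }g\in\mathcal W\}.$$

Here $z$ shifts a truncated sequence to the right and drops its last term.

**Algorithm 2: Responses in Regime II.**

1. Set $\mathcal W_0=\{0\}$ and iterate $\mathcal W_{j+1}=\mathcal W_j^\sharp$.
2. Set $n=\frac12\dim\mathcal U$ and $\mathcal V=\mathcal W_{2n-1}$.
3. Return a basis of $\mathcal V$ that diagonalizes both $\langle f,g\rangle$ and $\langle zf,zg\rangle$.

**Algorithm 3: Network.**

1. Run algorithm 1 or 2, according to the regime.
2. Assign to observed node $i$ the response whose first term is a nonzero multiple of $e_i$. Scale it so that this term equals $e_i$. Label the other responses as hidden.
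3. Find the least $p$ for which the first $L$ terms of equation 3.3 can be solved for $A_1,\dots,A_p$. Return the solution and its graph.

The algorithm uses polynomially many arithmetic operations in $\bar n$ and $\bar p$, together with one eigendecomposition of size $n$.

**5.2 Limits of Recovery.** Theorem 1 fails for stationary data, and it fails at order one.

**Proposition 1.** *Let $m=1$ and fix the variances. In each case below, almost every network on $G$ shares the stated covariances with a nonisomorphic network of the same size and order.*

1. *The coefficients are stable, the variances are constant, $G$ has at least $2n$ arrows, and the stationary autocovariances are given.*
2. *Both networks are in regime II, $p=1$, $G$ is complete with $n\ge7$, and all $K(s,t)$ are given.*
3. *Both networks are in regime I, $p=1$, $G$ is complete with $n\ge3$, and $K$ is given up to any fixed finite horizon.*

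**Proof.** See appendix E.

## 6 Networks with Constant Variances

In regime III, the start is the only source of nonstationarity. Scale the hidden noises to have variance one. A *hidden rotation* is a matrix $O=\operatorname{diag}(I_m,R)$ with $R$ orthogonal.

**Theorem 2.** *Let $G$ be accessible and $p\ge1$, and consider regime III with $T\ge L$. For any fixed variances and almost all coefficients, the following hold.*

1. *After scaling, the minimal fits are exactly the networks with the same variances and coefficients $O^\top A_lO$, where $O$ is a hidden rotation.*
2. *Suppose that $p\ge2$ and that no two hidden nodes are parents of each other. Then every minimal fit not isomorphic to the true network has strictly more arrows.*
3. *Suppose that $p=1$ and that the subgraph on the hidden nodes is acyclic. Among minimal fits with an acyclic hidden subgraph, every fit with the fewest arrows has graph $G$, up to the labels of hidden nodes.*

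**Proof.** See appendix F.

Feedback through observed nodes is unrestricted in parts 2 and 3. We do not claim that the sparsest rotation can be found efficiently.

**Remark 1.** Part 2 needs some condition on the graph. Suppose $G$ is complete and has at least $p+2$ hidden nodes. Choose unit vectors $x,y$ in the hidden coordinate space, with $y$ orthogonal to $x,A_1x,\dots,A_px$. A hidden rotation with $x$ and $y$ among its columns removes an arrow.

## 7 Sample Complexity for Empirical Estimator

Given $N$ independent runs, put $\widehat K(s,t)=N^{-1}\sum_iX_s^{(i)}X_t^{(i)\top}$. Run algorithm 3 on $\widehat K$, solving linear systems by least squares. In every rank decision or zero test, treat quantities of size at most $\tau$ as zero. Represent subspaces by orthonormal bases and eigenvectors by unit vectors.

**Theorem 3.** *Let $p\ge2$ and let the noises be independent centered gaussians. Suppose that the horizon condition and the explicit assumptions of theorem 1 hold. In regime I, fix $c$ satisfying assumption 2b. There are $\tau_0,\kappa>0$, depending on the network, the bounds, $T$, and $c$, such that for $0<\tau\le\tau_0$,*

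$$\mathbb P(\widehat G\ne G\text{ up to hidden labels})\le2(mT)^2e^{-\kappa N\tau^2}.$$

*In particular, the choice $\tau=N^{-1/4}$ is consistent.*

**Proof.** Apart from smooth operations, each step does one of three things. It computes a range, kernel, or pseudoinverse; it finds the eigenvectors of a matrix with simple real spectrum; or it tests whether a quantity vanishes.

Exact runs differ only in orthonormal bases, signs, and labels. They form a compact family with the same ranks and, up to labels, the same test outcomes. Their nonzero singular values, eigenvalue gaps, and nonzero tested quantities are therefore bounded away from zero.

At a fixed rank, truncated singular subspaces and pseudoinverses are locally Lipschitz. So are the eigenspaces of simple eigenvalues (Stewart & Sun, 1990). Induction over the finitely many steps gives constants $b,\tau_0>0$ with the following property. If $\tau\le\tau_0$ and every entry of $\widehat K-K$ has size at most $\tau/b$, then the computed quantities stay within $\tau/2$ of those in an exact run, and every decision is correct.

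Products of gaussian variables are subexponential. Bernstein's inequality (Vershynin, 2018) and a union bound over the entries complete the proof. ∎

The constants are not uniform over networks, and we do not claim a sample size polynomial in $n$.

## 8 Conclusion

For generic linear networks of order at least two, start-up covariances determine the minimal network upstream of the observed processes, whatever its topology. One generic change of variance after the initial values is enough. With no change, the remaining ambiguity is a hidden rotation, which sparsity resolves when there are no hidden 2-cycles. Random prehistories, unequal memory lengths, and uniform conditioning bounds are not treated here.

## Appendix A: Proof of Lemma 1

Let $\delta_v$ be the directed distance from $v$ to the observed set. The entries of $\Phi_s$ are polynomials in $A$, and $\Phi^v_s=0$ for $s<\delta_v$. Take $c=(1,\dots,1)^\top$ and use $S^{\delta_v}\Phi^v$ in place of $\phi^v$. Assumptions 1, 2a, and 2b then become Zariski-open conditions on $A$, and the last implies $d_v=\delta_v$. It suffices to satisfy them at one point of $\mathcal L_G^p$.

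For each hidden $v$, keep one arrow to a node at distance $\delta_v-1$, with coefficient one at lag one. Set all other off-diagonal coefficients to zero. Each $v$ now has a unique path $\gamma(v)$ to an observed node $o(v)$.

Choose the polynomials $f_v=1-\sum_l(A_l)_{vv}z^l$ to have degree $p$, with $np$ distinct complex roots in total. Also require the sums $\sum_{u\in\gamma(v)}(A_1)_{uu}$ to be distinct. Generic diagonal coefficients meet both requirements. Then $A_p$ is invertible and

$$\Phi^v=z^{\delta_v}e_{o(v)}\Big/\prod_{u\in\gamma(v)}f_u.$$

*Claim.* If $\sum_vh_v(z)z^{k_v}\Phi^v$ is a Laurent polynomial, where $k_v\in\mathbb Z$ and $\deg h_v<p$, then all $h_v$ vanish.

Otherwise, choose $v$ with $h_v\ne0$ and $\delta_v$ maximal. No other nonzero term has a pole at a root of $f_v$. Thus $h_v$ vanishes at all $p$ roots of $f_v$, a contradiction.

The claim gives assumption 1. A relation $\sum_v(x_v\phi^v+y_vS\phi^v)=0$ implies that $\sum_v(x_vz+y_v)\phi^v$ is constant in $z$. For $p\ge2$, the claim therefore gives assumption 2a. Also $c^\top\phi^v_0=1$ and $\alpha_v=\sum_{u\in\gamma(v)}(A_1)_{uu}$, which gives assumption 2b.

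Assumption 2c is a full-rank condition on a matrix that is linear in the variances. It holds at the point $q_v=\zeta^{(v-1)D}$. Hence it holds off a proper algebraic set, and in particular for almost all positive variances.

In assumption 3, the condition on $\Delta\Sigma^{-1}$ is clearly generic. For fixed such variances, $A_2\mapsto B$ is a linear automorphism of $\mathcal L_G$. By the Cayley–Hamilton theorem, the condition on $B$ says that $C(I-zB)^{-1}$ has independent columns. This is generic by the case $p=1$ of assumption 1. ∎

## Appendix B: Proofs of Lemmas 2 and 3

Let $\bar A$ be the $np\times np$ companion matrix of equation 3.1. There are a matrix $\bar C$ and vectors $b_v$ such that

$$\Phi^v_s=\bar C\bar A^sb_v\qquad(s\ge0).\tag{B.1}$$

Let $\psi$ be the characteristic polynomial of $\bar A$. The operator $S^{\bar p}\psi(S)$ annihilates every sequence in lemma 2. It is monic of degree at most $2\nu$, so each such sequence is determined by its first $2\nu$ terms. For two networks, use the product of their operators. This proves lemma 2. Equation B.1 also shows that $d_v<\nu$ whenever $\Phi^v\ne0$.

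For lemma 3, evaluating $\Phi'=\Phi M$ at $z=0$ gives $CM=C$. Put $A'_l=0$ for $p'<l\le p$. Multiplying equation 3.3 for the second network by $M^{-1}$ gives

$$\Phi-C=\sum_{l=1}^pz^l\Phi\,MA'_lM^{-1}.$$

The sequences $z^l\Phi^v$, $1\le l\le p$, are independent, so $MA'_lM^{-1}=A_l$. Since $A_p\ne0$, we have $p'=p$. ∎

## Appendix C: Proof of Theorem 1 in Regime I

Write $g=(g_1,\dots,g_n)$, and let $\phi$ be the matrix of shapes. By assumption 2a and lemma 2, $g(0)=[\phi]$ has rank $n$, already on its first $2\nu$ block rows.

*Step 1: Eliminating the variances.* By equation B.1, block $u$ of $(c^\top\phi^v_0)\zeta^{d_v}g_v$ equals

$$(\bar C\bar A^u\otimes c^\top\bar C)(I-\zeta\bar A\otimes\bar A)^{-1}(b_v\otimes b_v).$$

Put $\chi=\det(I-\zeta\bar A\otimes\bar A)$, so that $\chi(0)=1$. The adjugate formula shows that $\chi\zeta^{d_v}g_v$ is a polynomial of degree less than $\nu^2$. Since $g_v$ is a power series, the same is true of $\chi g_v$.

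Let $r\in\mathcal R$. Multiplying equation 5.1 by $\chi r$ gives a relation $\sum_vh_vq_v\equiv0\pmod{\zeta^{\bar nD}}$, where

$$h_v=(c^\top\phi^v_0)\,r\chi\zeta^{d_v}g_v$$

has degree less than $D$. Assumption 2c gives $rg=0$. Conversely, $rg=0$ implies $rY=0$. Hence

$$\mathcal R=\{r:\deg r\le\bar n\nu^2,\ rg=0\}.\tag{C.1}$$

*Step 2: Separating the shapes.* We claim that

$$\mathcal J=\{([\phi]a,\ [\phi]b+[S\phi]\operatorname{diag}(\alpha)a):a,b\in\mathbb R^n\}.\tag{C.2}$$

By equation 5.2, the right side consists of the pairs with $x+\zeta y\equiv g(a+\zeta b)\pmod{\zeta^2}$. These lie in $\mathcal J$ by equation C.1.

For the converse, choose $n$ rows of $\chi g$ whose determinant $\mu(\zeta)$ has $\mu(0)\ne0$. For each other row $i$, Cramer's rule gives an annihilator of $g$ supported on the chosen rows and row $i$. Its $i$th entry is $\mu$, and its degree is at most $n\nu^2$. Thus it belongs to $\mathcal R$.

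Given $(x,y)\in\mathcal J$, choose $a,b$ so that $x+\zeta y-g(a+\zeta b)$ vanishes modulo $\zeta^2$ on the chosen rows. These annihilators force it to vanish on all other rows too. This proves equation C.2.

The sequences $\phi^v,S\phi^v$ remain independent on their first $L-1\ge2\nu$ terms. So the condition in algorithm 1 determines $\Lambda x$ uniquely from any pair $(x,y)\in\mathcal J$, and

$$\Lambda[\phi]a=[\phi]\operatorname{diag}(\alpha)a.$$

The $\alpha_v$ are distinct, so the eigenvectors of $\Lambda$ are exactly the nonzero multiples of the $[\phi^v]$.

*Step 3: Finding the delays.* The first $2\nu$ block rows of $g$, modulo $\zeta^\nu$, involve fewer than $3\nu$ terms of each shape. They are therefore known up to column scaling. Their value at zero has rank $n$, so equation 5.1 determines the $\tilde q_v$ modulo $\zeta^\nu$, up to scale. Since $q_{v,0}>0$, the order of vanishing of $\tilde q_v$ is $d_v<\nu$. Algorithm 1 thus returns the responses. Assumption 1 and lemma 2 show that algorithm 3 returns the network.

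*Step 4: Uniqueness.* Consider any fit with $n'\le n$ processes, and mark its quantities with primes. Choose $c$ to satisfy assumption 2b and to have nonzero inner product with the first nonzero term of each nonzero $\Phi'^v$. Form $g'$ from these nonzero responses.

The degree bound of step 1 applies to $g'$. By Cramer's rule, the left kernel of $g'$ over $\mathbb R(\zeta)$ is spanned by polynomial rows of degree at most $\bar n\nu^2$. Since $Y'\equiv Y\pmod{\zeta^{\bar nD}}$, these rows lie in $\mathcal R$ and hence annihilate $g$. The column space of $g'$ over $\mathbb R(\zeta)$ therefore contains that of $g$, which has dimension $n$. It follows that $n'=n$, that no $\Phi'^v$ vanishes, and that the two column spaces coincide.

Every row in $\mathcal R$ now annihilates $g'$, so

$$([\phi'^v],\alpha'_v[S\phi'^v])\in\mathcal J.$$

By step 2, $[\phi'^v]$ is an eigenvector of $\Lambda$. Lemma 2 gives $\phi'^v=\beta_v\phi^{\pi(v)}$ for some index $\pi(v)$ and some $\beta_v\ne0$. Consequently, $g'_v=\beta_vg_{\pi(v)}$. Since $g'$ has rank $n$, the map $\pi$ is a permutation.

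Equation 5.1 and the full rank of $g(0)$ yield $\beta_v\tilde q'_v\equiv\tilde q_{\pi(v)}\pmod{\zeta^{\bar nD}}$. Comparing orders of vanishing gives $d'_v=d_{\pi(v)}$. Hence $\Phi'=\Phi M$ for a monomial matrix $M$. Lemma 3 proves minimality and uniqueness. ∎

## Appendix D: Proof of Theorem 1 in Regime II

By lemma 2, we may identify the sequences of the true network with their truncations. The matrix $F=([\Phi],[z\Phi])$ has rank $2n$. Equation 5.3 gives

$$\mathcal U=\operatorname{range}F,\qquad F^\top\Gamma^+F=\operatorname{diag}(\Sigma^{-1},\Delta^{-1}).\tag{D.1}$$

Let $\mathcal V_*=\operatorname{range}[\Phi]$. Its orthogonal complement in $\mathcal U$ is $z\mathcal V_*$. By lemma 2, the shift $z$ is injective on $\mathcal U$. Hence $\mathcal V_*^\sharp=\mathcal V_*$.

*Step 1: The iteration reaches $\mathcal V_*$.* If $p\ge3$, the columns of $\Phi,z\Phi,z^2\Phi$ are independent. Thus $\mathcal W_1=\mathcal V_*$, and the iteration stays there.

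Let $p=2$. The $m$ constant series $e_i$ and the columns of $z\Phi,z^2\Phi$ are independent. Since $A_2$ is invertible, equation 3.3 shows that the $e_i$ and the columns of $\Phi,z\Phi$ span the same space. They too are independent.

Write an element of $\mathcal U$ as $f=\Phi y+z\Phi A_2\xi$. Equation 3.3 gives

$$zf=\Phi\xi+z\Phi(y-A_1\xi)-C\xi.\tag{D.2}$$

Thus $zf\in\mathcal U$ if and only if $C\xi=0$. We prove by induction that

$$\mathcal W_{2j-1}=\mathcal V_*+z\Phi A_2\mathcal K_j,\qquad\mathcal K_1=\ker C,\quad\mathcal K_{j+1}=\ker C\cap B\mathcal K_j.$$

The case $j=1$ was just shown. Given the formula for $j$, equations D.1 and D.2 give

$$\mathcal W_{2j}=\{\Phi y:y^\top\Delta^{-1}A_2\mathcal K_j=0\}.$$

Therefore $f\in\mathcal W_{2j+1}$ exactly when $C\xi=0$ and $\Sigma^{-1}\xi\in\Delta^{-1}A_2\mathcal K_j$. This is the formula for $j+1$. Finally,

$$B^{-(n-1)}\mathcal K_n=\bigcap_{i=0}^{n-1}\ker(CB^i)=\{0\},$$

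so $\mathcal W_{2n-1}=\mathcal V_*$.

In the basis of responses, the two forms in algorithm 2 have matrices $\Sigma^{-1}$ and $\Delta^{-1}$. Their diagonal ratios are distinct. A common diagonalizing basis therefore consists of the responses, up to scale and ordering. Algorithm 3 then returns the network.

*Step 2: Uniqueness.* For any fit with $n'\le n$ processes, equation 5.3 gives $2n=\operatorname{rank}\Gamma\le2n'$. Thus $n'=n$, the matrices $F'$ and $\Delta'$ have full rank, and equation D.1 holds for this fit as well. Consequently, $\mathcal V'=\operatorname{range}[\Phi']$ satisfies $(\mathcal V')^\sharp=\mathcal V'$.

The operation $\sharp$ reverses inclusions. Starting from $\mathcal W_0\subseteq\mathcal V'$, we obtain

$$\mathcal W_{2j}\subseteq\mathcal V'\subseteq\mathcal W_{2j+1}\qquad(j\ge0).$$

Step 1 and a comparison of dimensions give $\mathcal V'=\mathcal V_*$. The columns of $[\Phi']$ diagonalize both forms, so $[\Phi']=[\Phi]M$ for a monomial matrix $M$. Lemmas 2 and 3 complete the proof. ∎

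## Appendix E: Proof of Proposition 1

The isomorphism class of a coefficient tuple has dimension at most $n-1$. For parts 1 and 2, it suffices to show that the data are determined by a rational map of $A$ whose generic fibers have dimension at least $n$.

*Part 1.* The stationary autocovariances obey the characteristic recurrence of $\bar A$. They are determined by its $np$ coefficients and by $np$ initial terms. The space of coefficients has dimension at least $3np$, so generic fibers have dimension at least $np$.

*Part 2.* For $s,t\ge1$,

$$K(s,t)-K(s-1,t-1)=CA_1^{s-1}(A_1\Sigma A_1^\top+\Delta)(A_1^{t-1})^\top C^\top.$$

This symmetric array obeys the characteristic recurrence of $A_1$ in each index, and so does $K(s,0)$. Thus $2n+n(n+1)/2$ numbers determine $K$. Generic fibers have dimension at least $n(n-5)/2\ge n$.

*Part 3.* Let $\mathcal S$ be the $n$-dimensional space of scalar sequences obeying the characteristic recurrence of $A_1$. By appendix A, generically $d_1=0$, every hidden delay is one, and the shapes form a basis of $\mathcal S$. For $t\ge1$, the sequence $u\mapsto K(t+u,t)$ equals

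$$\sum_vq_{v,t-d_v}\phi^v_0\,\phi^v$$

plus an element of $\mathcal S$ involving only the variances $q_{v,r}$ with $r<t-d_v$.

Conjugate $A_1$ by a nonmonomial matrix $M=\operatorname{diag}(1,M_H)$ close to $I$. This preserves $\mathcal S$, $\Phi^1$, and the delays, and the new shapes still form a basis. Keep $q_{1,0}$, which matches $K(\cdot,0)$. For $t=1,\dots,T-1$, solve for the new variances $q'_{v,t-d_v}$ that match $K(t+\cdot,t)$. They depend continuously on $M$, so they are positive when $M$ is close enough to $I$. The new responses are $\Phi M$. Since $\Phi$ has independent columns, the two networks are not isomorphic. ∎

## Appendix F: Proof of Theorem 2

*Part 1.* Suppose assumption 1 holds, and put $Q=\operatorname{diag}(q_{v,0})$. Now $\Gamma=[\Phi]Q[\Phi]^\top$ has rank $n$, so every fit has at least $n$ processes. If a fit has exactly $n$, uniqueness of full-rank Gram factorizations gives

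$$[\Phi']Q'^{1/2}=[\Phi]Q^{1/2}O$$

for an orthogonal matrix $O$. The block $K(0,0)$ and the scaling of hidden noises give $Q'=Q$. The first block row then gives $CO=C$. Thus $O$ is a hidden rotation and commutes with $Q$. Lemmas 2 and 3 show that the least order is $p$ and that every minimal fit has coefficients $O^\top A_lO$. Conversely, every hidden rotation preserves equation 3.2.

*Part 2.* Let $\mathfrak s$ be the space of skew-symmetric matrices supported on the hidden block. Call $H\in\mathcal L_G$ *regular* if $J\in\mathfrak s$ and $HJ-JH\in\mathcal L_G$ imply $J=0$.

If $H$ is diagonal with distinct entries, then $HJ-JH$ is symmetric and has the same support as $J$. There are no hidden 2-cycles, so such an $H$ is regular. Regularity is a full-rank condition, and hence holds for almost all $H$.

Fix a graph $G'$ with at most as many arrows as $G$. Consider the set of $A\in\mathcal L_G^p$ that are carried into $\mathcal L_{G'}^p$ by some hidden rotation other than a signed permutation. Suppose this semialgebraic set has positive measure. Semialgebraic sets admit semialgebraic selections, and these are $C^1$ off a set of lower dimension (van den Dries, 1998). There is therefore an open set on which $A_2$ is regular and such a rotation $O(A)$ can be chosen as a $C^1$ function.

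Put $\Theta_l(A)=O^\top A_lO$. In a tangent direction $\dot A$, write $\dot O=JO$ with $J\in\mathfrak s$. Then

$$\dot\Theta_l=O^\top(\dot A_l+A_lJ-JA_l)O.$$

If $\dot\Theta_2=0$, regularity gives $J=0$. In particular, the differential of $\Theta$ is injective. Its target $\mathcal L_{G'}^p$ has dimension at most that of its source, so it is bijective.

For a hidden node $v$, choose $\dot A$ with $\dot\Theta=(e_ve_v^\top,0,\dots,0)$. Then $J=0$, and

$$(Oe_v)(Oe_v)^\top=\dot A_1\in\mathcal L_G.$$

Two nonzero entries in $Oe_v$ would give a hidden 2-cycle. So $O$ is a signed permutation, a contradiction. A union over the finitely many graphs $G'$ proves part 2.

*Part 3.* Let $H$ be the hidden block of $A_1$. Its eigenvalues are its diagonal entries $\lambda_v$. By Fubini's theorem, we may fix these entries, with the gaps $|\lambda_u-\lambda_v|$ nonzero and distinct over unordered pairs. Normalize the eigenvector for $\lambda_v$ to have $v$th entry one. It is then polynomial in the off-diagonal entries of $H$.

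Suppose $R^\top HR$ has an acyclic graph. Relabel it so that its $v$th diagonal entry is $\lambda_v$, and choose an ordering $\pi$ in which children precede parents. Initial sets of columns of $R$ in this ordering span invariant subspaces of $H$. Up to signs, $R$ is therefore the matrix $R_\pi$ obtained by applying Gram–Schmidt to the eigenvectors in the order $\pi$.

The matrix $R_\pi$ is real analytic in the remaining coefficients and equals $I$ when $H$ is diagonal. Let $G_\pi$ be the graph of those entries of the rotated coefficient matrix that are not identically zero. For almost all coefficients, the rotated network has graph $G_\pi$. We may find arrows of $G_\pi$ by specializing coefficients.

Taking $H$ diagonal shows that $G_\pi$ contains every arrow of $G$ with an observed endpoint. Now keep just one hidden arrow $x\to y$. The rotation acts only in the plane of $e_x,e_y$, and the corresponding nonsymmetric block cannot become diagonal. Thus $x$ and $y$ are adjacent in $G_\pi$. It follows that $G_\pi$ has at least as many arrows as $G$.

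Suppose the counts are equal. Then $G_\pi$ differs from $G$ only by reversing hidden arrows. We establish two properties of a reversed arrow $x\to y$.

First, $x$ and $y$ have the same observed parents and children. To see this, keep only this hidden arrow, with weight one. Column $x$ of $R_\pi$ is proportional to $e_x+e_y/(\lambda_x-\lambda_y)$, so all four entries of the planar rotation are nonzero. An observed parent or child of just one endpoint would therefore create an extra arrow.

Second, no other hidden node is adjacent to exactly one of $x,y$. To see this, consider any hidden path $u-v-w$ with $u,w$ nonadjacent. Let $E$ have unit weights on its two arrows, and set $H=\operatorname{diag}(\lambda)+\varepsilon E$. Write $R_\pi=I+\varepsilon J+O(\varepsilon^2)$, with $J$ skew-symmetric. The first-order term of entry $(i,j)$ of $R_\pi^\top HR_\pi$ is

$$E_{ij}+(\lambda_i-\lambda_j)J_{ij}.$$

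Hence, on each arrow of the path, $|J_{ij}|$ is zero if the arrow is kept and is $1/|\lambda_i-\lambda_j|$ if it is reversed.

Put $\Omega=E-E^\top$. Entry $(u,w)$ of $R_\pi^\top(H-H^\top)R_\pi$ equals

$$\varepsilon^2(\Omega_{uv}J_{vw}-J_{uv}\Omega_{vw})+O(\varepsilon^3).$$

It vanishes because $u,w$ are nonadjacent in $G_\pi$. Thus $|J_{uv}|=|J_{vw}|$. The gaps are distinct, so neither arrow of the path is reversed. This proves the second property.

Partition the hidden nodes into blocks, the connected components of the reversed arrows. By the two properties, each block is a clique whose nodes have the same hidden neighbors outside the block and the same observed parents and children.

Let $x\to y$ be reversed, and let $w$ be a hidden neighbor outside its block. The path $x\to w\to y$ would create a cycle in $G_\pi$. The path $y\to w\to x$ would create one in $G$. So $w$ is a parent of the whole block or a child of the whole block. Within a block, both graphs are complete and acyclic. Matching their orderings block by block gives an isomorphism from $G$ to $G_\pi$ that fixes the observed nodes. ∎
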